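# Near-Optimal $\ell^2$-Gain in Adaptive Control of Linear Systems with Large Time-Varying Uncertainty and Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation matters most when the uncertainty is too large for a fixed controller. However, the available $\ell^2$-stability theorem for the least mean square filter combined with the certainty-equivalent linear quadratic regulator needs a small parameter set. We study discrete-time linear systems whose time-varying parameters enter affinely and lie in a known compact convex set of stabilizable models, under disturbances with a known bound. On a large set, every constant step size can lead to divergence. Switching the step size on large prediction errors removes the size restriction, provided that the parameters stay close to a sequence that is slow on average. No excitation is needed. Up to additive terms for the initial condition and the path length of that sequence, the squared $\ell^2$-gain is within a factor $1+\varepsilon$ of its worst value over the set for known parameters. A second scheme, which uses test pulses, applies to every shift-invariant class of parameter trajectories on which some controller keeps the signals uniformly bounded. It attains the optimal squared gain of the current true plant up to $\varepsilon$, with an initial charge and a fixed charge for each parameter change beyond a tolerance. No deterministic causal controller can go below that optimal gain, even if it knows the parameter.

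**Keywords:** adaptive control, time-varying parameters, least mean square filter, linear quadratic regulator, $\ell^2$-gain

## 1. Introduction

A controller designed for one model may fail when the plant drifts away from that model. A simple remedy is to estimate the parameters online and apply the controller designed for the current estimate. Two questions then arise: how much uncertainty the loop tolerates, and how much disturbance attenuation is lost by not knowing the parameters.

Bartos et al. (2026) analyzed this loop for the projected least mean square (LMS) filter and the linear quadratic regulator (LQR). For a sufficiently small parameter set and step size, their Theorem 5 gives boundedness, a Lyapunov inequality, and the estimate

$$\sum_{k=0}^T\|x_k\|^2\le c_1\|x_0\|^2+c_2\|\hat\theta_0-\theta_0\|^2+c_3\sum_{k=0}^T\|w_k\|^2+c_4\sum_{k=0}^T\|\theta_{k+1}-\theta_k\|.\tag{1}$$

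Here $x$ is the state, $w$ the disturbance, $\theta$ the parameter and $\hat\theta$ its estimate. On a sufficiently small set, a fixed LQR gain is already stabilizing. Moreover, the theorem does not relate $c_3$ to the gain available with a known model.

In this work, we remove the restriction on the size of the set, weaken the last term of (1), and determine the best possible gain.

### 1.1. Related Work

**Certainty equivalence with the LMS:** Energy bounds for the LMS go back to Hassibi et al. (1996) and Cesa-Bianchi et al. (1996). Lorenzen et al. (2019) combine the filter with set-membership estimation in robust predictive control. Köhler (2026) obtains bounds like (1) for nonlinear predictive control, with large uncertainty if the plant is open-loop stable and small uncertainty otherwise.

**Classical adaptive control:** Normalization and dead zones are standard tools (Egardt, 1979; Goodwin and Sin, 1984), and boundedness under variation that is slow on average is classical (Middleton and Goodwin, 1988). Our state bound follows this line of argument. For input-output models, Miller (2017) and Shahab and Miller (2019) prove exponential stability, a finite noise gain and tolerance to time variation on large parameter sets. Their gain does not match the known-parameter one. For constant parameters, Krause et al. (1992) approach the known-parameter performance asymptotically, in terms of prior bounds on the perturbations. For known, slowly varying systems, frozen-time gains were studied by Zames and Wang (1991).

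**Worst-case and online control:** Minimax adaptive control optimizes the gain for constant unknown parameters (Didinsky and Başar, 1994; Vinnicombe, 2004; Rantzer, 2021, 2026). Ho (2026) finds the optimal peak gain in the scalar case. Regret bounds for unknown, controllable, time-invariant plants (Chen and Hazan, 2021; Goel et al., 2023) have additive terms that grow with the horizon, so they do not imply $\ell^2$-stability. For unknown time-varying plants, Minasyan et al. (2021) assume open-loop stability, while Yu et al. (2023) prove boundedness.

### 1.2. Contributions

Our results assume a known disturbance bound and a known compact set of stabilizable models.

First, we change only the step size of the scheme of Bartos et al. (2026). Theorem 1 extends all three of their conclusions to convex sets of any diameter. The squared gain is at most $1+\varepsilon$ times the worst known-parameter value of the chosen feedback design. The parameter must stay within a distance of order $\varepsilon$ of a sequence that is slow on average, and only the path length of that sequence is charged. In particular, $\ell^2$-stability holds for every convergent parameter sequence, even one of infinite path length.

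Second, Theorem 2 replaces the smallness assumption by a necessary and sufficient one. If any controller keeps the signals uniformly bounded on a shift-invariant class of parameter trajectories, then a scheme with test pulses also attains the optimal squared gain of the true plant at each time, up to $\varepsilon$ and additive charges.

Third, we show that this gain cannot be lowered. We also show that the change of step size, a restriction on the parameter variation, and a charge for that variation are all needed in general.

### 1.3. Outline and Notation

**Outline:** Section 2 states the problem. Section 3 presents the schemes and their guarantees, Section 4 shows their limits on a scalar example, and Section 5 concludes. The proofs are in Appendix A.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The stacked vector of $x$ and $u$ is $(x,u)$, and $\Pi_S$ is the Euclidean projection onto a closed convex set $S$. The indicator of a condition is $\mathbf 1\{\cdot\}$. For any sequence, $\Delta\theta_k=\theta_{k+1}-\theta_k$.

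## 2. Problem Setup

We study the system

$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+w_k,\tag{2}$$

with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, and unknown $w_k\in\mathbb R^n$ and $\theta_k\in\mathbb R^p$. A *controller* is a deterministic causal law $u_k=\pi_k(x_0,\dots,x_k)$.

**Assumption 1 (Disturbances).** A number $W>0$ is known such that $\|w_k\|\le W$ for all $k$.

**Assumption 2 (Parameters).** The maps $A(\cdot)$ and $B(\cdot)$ are known and affine. All $\theta_k$ lie in a known compact convex set $\Theta$ of diameter $d>0$, and $(A(\theta),B(\theta))$ is stabilizable for each $\theta\in\Theta$.

These are the standing assumptions of Bartos et al. (2026), whose admissible step size also depends on $W$.

Fix $Q,R\succ0$, and let $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $\ell_k=\ell(x_k,u_k)$. Let $q$ be the smallest eigenvalue of $Q$. Since $\ell_k\ge q\|x_k\|^2$, bounds on the cost imply bounds of the form (1).

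**Definition 1 (Finite-gain $\ell^2$-stability).** The closed loop is $\ell^2$-stable with squared gain $c$ if there is a $c'$ such that

$$\sum_{k=0}^T\ell_k\le c\sum_{k=0}^T\|w_k\|^2+c'\tag{3}$$

for all $T$ and all disturbances satisfying Assumption 1.

Our benchmarks are the gains for a known constant parameter. If $A(\theta)+B(\theta)K$ is Schur stable, let $\gamma(\theta,K)$ be the induced $\ell^2$-norm from $w$ to $(Q^{1/2}x,R^{1/2}u)$ under $\theta_k\equiv\theta$, $u=Kx$ and $x_0=0$. The optimal $H_\infty$ level is $\gamma_*(\theta)=\inf_K\gamma(\theta,K)$, where $K$ ranges over the stabilizing gains.

## 3. Proposed Method

The method consists of a model learner and a certainty-equivalent policy. The learner averages over small prediction errors and corrects large ones at once.

### 3.1. Model Learner

Write (2) as $x_{k+1}=A(0)x_k+B(0)u_k+D_k\theta_k+w_k$, where $D_k=D(x_k,u_k)\in\mathbb R^{n\times p}$ is linear in $(x_k,u_k)$. The measured residual of the estimate $\hat\theta_k$ is

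$$r_k=x_{k+1}-A(\hat\theta_k)x_k-B(\hat\theta_k)u_k=D_k(\theta_k-\hat\theta_k)+w_k .$$

We say that an *alarm* occurs at time $k$ if $\|r_k\|>2W$. In that case $D_k\ne0$. For $\mu>0$, and with $1/0=\infty$, the update is

$$\hat\theta_{k+1}=\Pi_\Theta\big[\hat\theta_k+\mu_kD_k^\top r_k\big],\qquad
\mu_k=\begin{cases}1/(2\|D_k\|^2)&\text{at an alarm},\\ \min\{\mu,\,1/(2\|D_k\|^2)\}&\text{otherwise}.\end{cases}\tag{4}$$

### 3.2. Policy Update

A *design* is a Lipschitz map $K:\Theta\to\mathbb R^{m\times n}$ such that $A_K(\theta)=A(\theta)+B(\theta)K(\theta)$ is Schur stable on $\Theta$. Its worst known-parameter gain is

$$\bar\gamma_K=\max_{\theta\in\Theta}\gamma(\theta,K(\theta)).$$

Under Assumption 2, the LQR gain $K_{\rm LQR}$ for the weights $Q,R$ is Lipschitz on $\Theta$ (Bartos et al., 2026, Lemma 3), so it is a design.

**Algorithm 1 (Certainty equivalence with a switched step size).** Given a design $K$, an estimate $\hat\theta_0\in\Theta$ and $\mu>0$, repeat for $k=0,1,\dots$:

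1. Apply $u_k=K(\hat\theta_k)x_k$.
2. Measure $x_{k+1}$ and update the estimate by (4).

### 3.3. Closed-loop Analysis

A *$\delta$-reference* is a sequence $\vartheta_k\in\Theta$ with $\|\vartheta_k-\theta_k\|\le\delta$ for all $k$. It is used only in the analysis, and $\vartheta=\theta$ is always allowed. Let $\varphi_k=\hat\theta_k-\vartheta_k$. Set $g_k=\|r_k\|/(2\|D_k\|)$ at an alarm and $g_k=W\sqrt{2\mu}$ otherwise.

**Proposition 1 (LMS bounds).** Let Assumptions 1 and 2 hold, let $\vartheta$ be a $\delta$-reference, and put $h_k=\|\varphi_{k+1}\|^2-\|\varphi_k\|^2-2d\|\Delta\vartheta_k\|$. Then (4) has the following properties.

a) Without an alarm, $h_k\le-\mu_k(1-\mu_k\|D_k\|^2)\|r_k\|^2+\mu_k(\|w_k\|+\delta\|D_k\|)^2$.

b) At an alarm, $h_k\le-g_k^2+2\delta g_k$.

c) In both cases, $\|\Delta\hat\theta_k\|\le g_k$ and $h_k\le-\tfrac12g_k^2+3\mu W^2+2\delta^2$.

*Proof.* See Appendix A.2. ∎

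We next bound the state uniformly over all small $\mu$. Let $P_K(\theta)$ solve the Lyapunov equation $P_K=Q+K^\top RK+A_K^\top P_KA_K$. Choose $\bar p,L_P,\kappa>0$ such that, on $\Theta$, $P_K\preceq\bar pI$, $P_K$ is $L_P$-Lipschitz, and $\|D(x,K(\theta)x)\|\le\kappa\|x\|$. Define

$$a=\frac q{2\bar p},\quad b=\frac{L_P}{2q}+2\kappa\sqrt{\frac{\bar p}q},\quad \nu=\frac{a^2}{8b^2d},\quad\rho=e^{-a/8},\quad C_0=\frac{2e^{b^2d^2/a}}{1-\rho}\sqrt{\frac{\bar p}q}.$$

The variation of the reference in excess of the rate $\nu$ is measured by

$$\psi_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}\big(\|\Delta\vartheta_i\|-\nu\big),\qquad\Psi=\sup_k\psi_k .$$

The reference is *slow on average* if $\Psi<\infty$. This covers finite path length, persistent drift at speed at most $\nu$, and sufficiently infrequent jumps of any size.

**Proposition 2 (State bound).** Let Assumptions 1 and 2 hold, $\mu\le a^2/(48b^2W^2)$ and $\delta\le a/(6b)$. For every $\delta$-reference, Algorithm 1 satisfies

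$$\|x_k\|\le C_0\,e^{2db^2\psi_k/a}\big(\rho^k\|x_0\|+W\big)\quad\text{for all }k.\tag{5}$$

*Proof.* See Appendix A.3. ∎

Since (5) does not deteriorate as $\mu\to0$, the step size remains free to optimize the gain. For this we use a storage function of the frozen loops.

**Lemma 1 (Storage functions and designs).** Let Assumption 2 hold.

a) For each design $K$ and $\Gamma>\bar\gamma_K^2$, there are $\sigma>0$ and a Lipschitz map $S(\theta)\succ0$ such that, for all $\theta\in\Theta$ and $x,r\in\mathbb R^n$,

$$\|A_K(\theta)x+r\|^2_{S(\theta)}-\|x\|^2_{S(\theta)}+\ell(x,K(\theta)x)-\Gamma\|r\|^2\le-\sigma\|(x,r)\|^2.\tag{6}$$

b) For each $\Gamma>\sup_{\theta\in\Theta}\gamma_*(\theta)^2$, there is a design with $\bar\gamma_K^2<\Gamma$.

*Proof.* See Appendix A.4. ∎

We can now state the first main result. Let

$$X=2C_0W,\qquad c_\delta=\min\Big\{\frac a{6b},\ \frac1{8\kappa C_0},\ \frac{\sqrt q}{10\kappa\bar\gamma_K}\Big\}.$$

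**Theorem 1 (Stability and gain for any diameter).** Let Assumptions 1 and 2 hold, let $K$ be a design, and let $\varepsilon\in(0,1]$. There is a $\bar\mu>0$, depending only on $A(\cdot),B(\cdot),\Theta,Q,R,W,K$ and $\varepsilon$, with the following property. Run Algorithm 1 with $\mu\in(0,\bar\mu]$ from any $x_0$ and any $\hat\theta_0\in\Theta$. Let $\vartheta$ be any $(c_\delta\varepsilon)$-reference that is slow on average. Then:

a) The state satisfies (5), so the state and the input are bounded.

b) There is a function $\tilde V_k$ of $(x_k,\hat\theta_k,\vartheta_k)$ with $\underline c\|(x_k,\varphi_k)\|^2\le\tilde V_k\le\bar c\|(x_k,\varphi_k)\|^2$ and

$$\tilde V_{k+1}-\tilde V_k\le-\ell_k+(1+\varepsilon)\bar\gamma_K^2\|w_k\|^2+\tilde c\,\|\Delta\vartheta_k\|+\tilde c\,\|x_k\|^2\,\mathbf 1\{\|x_k\|>X\}.\tag{7}$$

The last term vanishes whenever $\psi_k=0$ and $\rho^k\|x_0\|\le W$.

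c) For all $T$,

$$\sum_{k=0}^T\ell_k\le c_1\|x_0\|^2+c_2\|\varphi_0\|^2+(1+\varepsilon)\bar\gamma_K^2\sum_{k=0}^T\|w_k\|^2+c_4\sum_{k=0}^T\|\Delta\vartheta_k\|.\tag{8}$$

The positive constants depend only on $\mu$ and the data that determine $\bar\mu$, except that $c_1$ and $c_4$ also depend on $\Psi$.

*Proof.* See Appendix A.5. ∎

If $\theta_k$ converges, it has an eventually constant reference. The loop is then $\ell^2$-stable with squared gain $(1+\varepsilon)\bar\gamma_K^2$. By Lemma 1b), this can be made arbitrarily close to $\sup_\Theta\gamma_*^2$. The next result shows that no number below $\sup_\Theta\gamma_*^2$ works for all of $\Theta$, although (3) allows an additive constant and the disturbances are bounded.

**Proposition 3 (Lower bound on the gain).** Let $\theta_k\equiv\theta\in\Theta$ be known, let $W>0$, and let $c<\gamma_*(\theta)^2$. No controller satisfies Definition 1 with squared gain $c$, from any initial state.

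*Proof.* See Appendix A.6. ∎

### 3.4. The Exact Condition and the Gain of the True Plant

Theorem 1 uses a sufficient condition on the variation, and its gain is that of the worst plant in $\Theta$. Both points can be improved if we go beyond certainty equivalence.

**Definition 2 (Boundable class).** A set $\mathcal C$ of sequences in $\Theta$ is *shift-invariant* if $(\theta_0,\theta_1,\dots)\in\mathcal C$ implies $(\theta_1,\theta_2,\dots)\in\mathcal C$. It is *boundable* if there are a controller $\pi$ and a number $X_\pi$ such that $\|(x_k,u_k)\|\le X_\pi$ for all $k$, all parameter sequences in $\mathcal C$, all $\|x_0\|\le W$ and all disturbances satisfying Assumption 1.

Running $\pi$ on rescaled signals turns boundedness into contraction. The rescaling resembles the zooming technique of Brockett and Liberzon (2000).

**Lemma 2 (Recovery).** Let Assumption 1 hold, let $\Theta$ be compact, and let $\mathcal C$ be shift-invariant and boundable. There are $X_r,C_r>0$, $\rho_r\in(0,1)$ and a *recovery controller* with the following property for all parameter sequences in $\mathcal C$. If it is started at any time $s$, then

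$$\|(x_k,u_k)\|\le C_r\rho_r^{k-s}\|x_s\|$$

for all $k\ge s$ before the first time at which $\|x_k\|\le X_r$. In particular, that time is finite.

*Proof.* See Appendix A.7. ∎

The second scheme combines recovery with three known devices. It cycles through finitely many models (Fu and Barmish, 1986), and it probes with large pulses (Chen and Hazan, 2021). It also tunes a disturbance-feedback filter by gradient descent (Agarwal et al., 2019; Simchowitz et al., 2020). The filter handles the uncontrollable modes, which pulses cannot reveal.

The test signal $v_0,\dots,v_{m(n+1)-1}$ equals the $i$-th unit vector of $\mathbb R^m$ at index $(i-1)(n+1)$ and is zero elsewhere. For the current model $\hat\theta$, write $\hat A=A(\hat\theta)$, $\hat B=B(\hat\theta)$ and $\hat K=K_{\rm LQR}(\hat\theta)$.

**Algorithm 2 (Test and regulate).** The inputs are a finite $\delta$-net in $\Theta$, numbers $\Lambda,M,\eta>0$, and a compact convex set $\mathcal F$ of filters $F=(F_1,\dots,F_H)$. Start with $F=0$ and any model $\hat\theta$ in the net, and run recovery until $\|x_k\|\le X_r$. Then repeat the following *episode*.

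1. **Test.** For $j=0,\dots,m(n+1)-1$, apply $u=\hat Kx+\Lambda v_j$.
2. **Regulation.** From the current time $t$, apply $u_k=\hat Kx_k+\sum_{j=1}^HF_jr_{k-j}$, reading $r_i$ as zero for $i<t$. Stop once $\sum_{i=t}^k\|r_i\|^2\ge M$.
3. **Update.** Let $J(F')$ be the cost of Step 2 for the model $(\hat A,\hat B)$, started at zero, controlled with the filter $F'$, and driven by the recorded residuals. Set $F\leftarrow\Pi_{\mathcal F}[F-\eta\nabla J(F)]$.

If an alarm occurs in Step 1 or 2, abandon the episode and move $\hat\theta$ cyclically to the next point of the net. Run recovery until $\|x_k\|\le X_r$, and then start a new episode. Alarms are not checked during recovery.

Let $N_\delta(T)$ be the least $N$ such that $\{0,\dots,T\}$ splits into $N+1$ intervals, on each of which $\|\theta_i-\theta_j\|\le\delta$ for all $i,j$. Splitting greedily gives $N_\delta(T)\le\delta^{-1}\sum_{k<T}\|\Delta\theta_k\|$. If $\theta_k$ converges, then $N_\delta(T)$ is bounded.

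**Theorem 2 (Boundedness suffices for the optimal gain).** Let Assumptions 1 and 2 hold, except that $\Theta$ need not be convex. For a shift-invariant class $\mathcal C$, the following are equivalent.

i) The class $\mathcal C$ is boundable.

ii) For each $\varepsilon>0$, there are a controller and constants $c,\delta>0$ and $\rho_r\in(0,1)$ with the following property. For all $x_0$, all parameter sequences in $\mathcal C$ and all disturbances satisfying Assumption 1, we have $\|(x_k,u_k)\|\le c(\rho_r^k\|x_0\|+1)$ for all $k$, and

$$\sum_{k=0}^T\ell_k\le\sum_{k=0}^T\big(\gamma_*(\theta_k)^2+\varepsilon\big)\|w_k\|^2+c\big(\|x_0\|^2+1+N_\delta(T)\big)\quad\text{for all }T.\tag{9}$$

The controller in ii) can be taken to be Algorithm 2.

*Proof.* See Appendix A.8. ∎

By Proposition 3, $\gamma_*(\theta)^2$ cannot be lowered in (9) at any $\theta$ whose constant sequence belongs to $\mathcal C$.

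### 3.5. Discussion

Theorem 1 contains Theorem 5 of Bartos et al. (2026). To see this, take $K=K_{\rm LQR}$ and $\vartheta=\theta$, and enlarge $W$ so that $W\ge\|x_0\|$. The constants $a,b,\kappa,\bar p$ remain valid when $\Theta$ shrinks. For small $d$ we have $\nu\ge d$, so $\psi_k\equiv0$ for every parameter sequence, and $\|x_k\|\le X$. If also $2d\kappa C_0\le1$, then $\|r_k\|\le W+d\kappa X\le2W$. Hence no alarm occurs and $\mu_k\equiv\mu$ for small $\mu$. Algorithm 1 is then their algorithm, and a)–c) give their three conclusions.

Theorem 2 applies to the class of all sequences whenever a single gain is quadratically stabilizing on $\Theta$. For a convex set of any size, Proposition 2 shows that it applies to the sequences with $\Psi$ below any fixed number. It also applies to any other shift-invariant class for which a uniform bound is available, whatever controller provides it.

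The results have limitations. The constant $C_0$ is exponential in $d^2$, and $c_1,c_4$ grow exponentially with $\Psi$. The additive terms grow as $\varepsilon\to0$, and we do not determine their optimal rate. Algorithm 2 needs the controller $\pi$, large inputs, and a net whose size can be exponential in $p$. Its purpose is to establish what is achievable. Algorithm 1 adds only two norm evaluations per step to the original scheme.

## 4. Scalar Example

Consider

$$x_{k+1}=\theta_kx_k+u_k+w_k,\qquad\Theta=[-4,4],\qquad Q=R=1.\tag{10}$$

The design $K(\theta)=-\theta$ has $\gamma(\theta,K(\theta))^2=1+\theta^2$, so Theorem 1 gives the squared gain $17(1+\varepsilon)$.

**Proposition 4 (Limits).** The following hold for (10).

a) Let $\theta_k\equiv0$, $x_0=0$ and $\hat\theta_0=4$, and use $K_{\rm LQR}$ with a constant step size $\mu_k\equiv\mu$. For every $\mu>0$, there are arbitrarily small $w_0$ such that $|x_k|\to\infty$, even though $w_k=0$ for all $k\ge1$.

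b) The class of all sequences in $\Theta$ is not boundable.

c) Let $0<\delta\le1/2$. If a controller satisfies (3) with the same $c,c'$ for all sequences with $|\theta_k-(4-\delta)|\le\delta$, then $c\ge17(1+\delta)$.

d) Let $\nu_0>0$. If a controller satisfies (3) with the same $c,c'$ for all sequences with $|\Delta\theta_k|\le\nu_0$, then $c\ge256$.

*Proof.* See Appendix A.9. ∎

By a), the original algorithm does need a restriction on $\Theta$. By b), large sets require a restriction on the variation. By c), the tolerance in Theorem 1 has the best possible order in $\varepsilon$. By d), the variation terms in (8) and (9) cannot be dropped, however slow the drift.

## 5. Conclusion and Outlook

With a switched step size, the projected LMS and certainty equivalence handle compact convex stabilizable sets of any size, under bounded disturbances and variation that is slow on average. The gain is arbitrarily close to the worst known-parameter gain. With test pulses, the optimal gain of the true plant can be approached on every boundable shift-invariant class. The optimal growth of the additive terms as $\varepsilon\to0$ and the case of noisy state measurements remain open.

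## Appendix A. Technical Proofs

### A.1. Notation and Preliminaries

We use the following standard facts.

- On a compact set of Schur stable matrices $G$, we have $\|G^j\|\le C\tau^j$ with common constants $C$ and $\tau\in(0,1)$.
- The $\ell^2$-gain of a convolution is at most the sum of the norms of its coefficients.
- Where $A(\theta)+B(\theta)K$ is Schur stable, $\gamma(\theta,K)$ is continuous and the solution of the Lyapunov equation is smooth in $(\theta,K)$. In particular, $\bar p$ and $L_P$ exist.
- Strict bounded real lemma (Gahinet and Apkarian, 1994): for fixed $\theta$, $K$ and $\Gamma$, some $S\succ0$ makes the left-hand side of (6) negative definite in $(x,r)$ if and only if $A(\theta)+B(\theta)K$ is Schur stable and $\gamma(\theta,K)^2<\Gamma$.

### A.2. Proof of Proposition 1

Put $w_k'=w_k+D_k(\theta_k-\vartheta_k)$. Then $D_k\varphi_k=w_k'-r_k$ and $\|w'_k\|\le\|w_k\|+\delta\|D_k\|$. Since all points involved lie in $\Theta$,

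$$\|\varphi_{k+1}\|^2\le\|\hat\theta_{k+1}-\vartheta_k\|^2+2d\|\Delta\vartheta_k\|.$$

The projection is nonexpansive, so expanding $\|\varphi_k+\mu_kD_k^\top r_k\|^2$ gives

$$h_k\le-2\mu_k\|r_k\|^2+2\mu_k\|r_k\|\|w'_k\|+\mu_k^2\|D_k\|^2\|r_k\|^2 .$$

Item a) follows from $2\|r_k\|\|w_k'\|\le\|r_k\|^2+\|w_k'\|^2$.

At an alarm, $\|w_k'\|\le\|r_k\|/2+\delta\|D_k\|$. The three terms above are then at most $-4g_k^2$, $2g_k^2+2\delta g_k$ and $g_k^2$, which proves b).

For c), note that $\|\Delta\hat\theta_k\|\le\mu_k\|D_k\|\|r_k\|$. At an alarm this bound equals $g_k$, and $2\delta g_k\le g_k^2/2+2\delta^2$. Without an alarm, $\mu_k\|D_k\|\le\sqrt{\mu/2}$ and $\|r_k\|\le2W$, so again $\|\Delta\hat\theta_k\|\le g_k$. In this case a) gives $h_k\le2\mu W^2+\delta^2$, and $g_k^2/2=\mu W^2$. ∎

### A.3. Proof of Proposition 2

Write $|x|_\theta=\|x\|_{P_K(\theta)}$. From $qI\preceq P_K\preceq\bar pI$ and the Lyapunov equation,

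$$|A_K(\theta)x|_\theta\le(1-a)|x|_\theta,\qquad|x|_{\theta'}\le\Big(1+\frac{L_P}{2q}\|\theta'-\theta\|\Big)|x|_\theta .$$

Let $s_k=|x_k|_{\hat\theta_k}$. We have $x_{k+1}=A_K(\hat\theta_k)x_k+r_k$, $\|\Delta\hat\theta_k\|\le g_k$, and $\|r_k\|\le2W+2g_k\kappa\|x_k\|$. Therefore

$$s_{k+1}\le(1-a+bg_k)s_k+2\sqrt{\bar p}\,W\le\exp\Big(-\frac a2+\frac{b^2g_k^2}{2a}\Big)s_k+2\sqrt{\bar p}\,W.\tag{11}$$

Summing Proposition 1c), for $j\le k$,

$$\sum_{i=j}^{k-1}g_i^2\le2d^2+4d\psi_k+(4d\nu+6\mu W^2+4\delta^2)(k-j)\le2d^2+4d\psi_k+\frac{3a^2}{4b^2}(k-j).$$

Hence the product of the exponential factors in (11) over $i=j,\dots,k-1$ is at most $e^{b^2(d^2+2d\psi_k)/a}\rho^{k-j}$. Iterating (11) and summing the geometric series gives (5). ∎

### A.4. Proof of Lemma 1

a) At each $\theta$, the bounded real lemma gives an $S\succ0$ for which the left-hand side of (6) is negative definite. The same $S$ works in a neighborhood of $\theta$. Cover $\Theta$ by finitely many such neighborhoods, and average the matrices with a subordinate Lipschitz partition of unity. The form is affine in $S$, so it stays negative definite. Compactness gives a uniform $\sigma$.

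b) Substitute $Y=S^{-1}$ and $Z=KY$. Maximizing over $r$ and taking Schur complements shows that the condition of the bounded real lemma is equivalent to

$$\begin{bmatrix}Y&(AY+BZ)^\top&Y&Z^\top\\AY+BZ&Y-\Gamma^{-1}I&0&0\\Y&0&Q^{-1}&0\\Z&0&0&R^{-1}\end{bmatrix}\succ0,$$

where $A=A(\theta)$ and $B=B(\theta)$. This inequality is feasible at each $\theta$ and affine in $(Y,Z)$. The same averaging gives Lipschitz solutions $Y(\theta)\succ0$ and $Z(\theta)$. Then $K=ZY^{-1}$ is the required design. ∎

### A.5. Proof of Theorem 1

Let $\delta=c_\delta\varepsilon$ and take $\bar\mu\le\min\{a^2/(48b^2W^2),\,1/(2\kappa^2X^2)\}$. Item a) is then Proposition 2.

For b), put $\varepsilon_1=\varepsilon/7$ and $\beta=(1+\varepsilon_1)^2\bar\gamma_K^2$, so that $(1+\varepsilon_1)\beta\le(1+\varepsilon)\bar\gamma_K^2\le2\bar\gamma_K^2$. Apply Lemma 1a) with $\Gamma=(1+\varepsilon_1)\bar\gamma_K^2$ and multiply (6) by $1+\varepsilon_1$. After rescaling $S$ and $\sigma$,

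$$\|x_{k+1}\|^2_{S(\hat\theta_k)}-\|x_k\|^2_{S(\hat\theta_k)}\le-(1+\varepsilon_1)\ell_k+\beta\|r_k\|^2-\sigma\|(x_k,r_k)\|^2.\tag{12}$$

Following the construction of Bartos et al. (2026), with $S$ in place of the Riccati solution, define

$$\tilde V_k=\|x_k\|^2_{S(\hat\theta_k)}+\frac\beta\mu\|\varphi_k\|^2 .$$

The quadratic bounds on $\tilde V_k$ are immediate. It remains to estimate

$$U_k:=\tilde V_{k+1}-\tilde V_k+\ell_k-\frac{2d\beta}\mu\|\Delta\vartheta_k\|=\|x_{k+1}\|^2_{S(\hat\theta_{k+1})}-\|x_k\|^2_{S(\hat\theta_k)}+\ell_k+\frac\beta\mu h_k .$$

Below, $C$ denotes constants that do not depend on $\mu$ or on the trajectory.

*Case 1: $\|x_k\|\le X$ and no alarm.* Here $\mu_k=\mu$. Replacing $S(\hat\theta_k)$ by $S(\hat\theta_{k+1})$ in the first term of (12) adds at most $C\sqrt\mu\,\|(x_k,r_k)\|^2$. By Proposition 1a), the term $\beta\|r_k\|^2$ cancels, and

$$U_k\le-\varepsilon_1\ell_k+\beta\big(\|w_k\|+\delta\kappa\|x_k\|\big)^2-\big(\sigma-C\sqrt\mu-\beta\mu\kappa^2X^2\big)\|(x_k,r_k)\|^2 .$$

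For small $\bar\mu$, the last term is nonpositive. By Young's inequality, the middle term is at most

$$(1+\varepsilon)\bar\gamma_K^2\|w_k\|^2+\frac{2\bar\gamma_K^2\delta^2\kappa^2}{\varepsilon_1}\|x_k\|^2 .$$

The choice of $c_\delta$ makes the second summand at most $\varepsilon_1q\|x_k\|^2\le\varepsilon_1\ell_k$. Hence $U_k\le(1+\varepsilon)\bar\gamma_K^2\|w_k\|^2$.

*Case 2: $\|x_k\|\le X$ and an alarm.* Here $g_k\ge W/(\kappa X)\ge4\delta$, so Proposition 1b) gives $h_k\le-g_k^2/2\le-W^2/(2\kappa^2X^2)$. By (2), $\|x_{k+1}\|\le C$. Thus $U_k\le C-\beta W^2/(2\mu\kappa^2X^2)$, which is nonpositive for small $\bar\mu$.

*Case 3: $\|x_k\|>X$.* Since $X\ge W$, we have $\|x_{k+1}\|\le C\|x_k\|$. Proposition 1c) gives

$$U_k\le\Big(C+\frac{\beta(3\mu W^2+2\delta^2)}{\mu X^2}\Big)\|x_k\|^2 .$$

The three cases prove (7). The claim about its last term follows from (5).

For c), observe that $\psi_0=0$ and $\psi_{k+1}=\max\{0,\psi_k+\|\Delta\vartheta_k\|-\nu\}$. Hence

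$$\nu\,\mathbf 1\{\psi_{k+1}>0\}\le\psi_k-\psi_{k+1}+\|\Delta\vartheta_k\|,$$

so at most $\nu^{-1}\sum_{k<T}\|\Delta\vartheta_k\|$ times $k\le T$ have $\psi_k>0$.

Let $C_\Psi=2C_0e^{2db^2\Psi/a}$, and suppose that $\|x_k\|>X$. If $\rho^k\|x_0\|>W$, then (5) gives $\|x_k\|\le C_\Psi\rho^k\|x_0\|$. Otherwise, (5) gives $\psi_k>0$ and $\|x_k\|\le C_\Psi W$. Therefore

$$\sum_{k=0}^T\|x_k\|^2\,\mathbf 1\{\|x_k\|>X\}\le C_\Psi^2\Big(\frac{\|x_0\|^2}{1-\rho^2}+\frac{W^2}\nu\sum_{k<T}\|\Delta\vartheta_k\|\Big).$$

Summing (7) now gives (8). ∎

### A.6. Proof of Proposition 3

We may assume $c>0$. Fix $\Gamma\in(c,\gamma_*(\theta)^2)$ and write $A=A(\theta)$, $B=B(\theta)$. Consider the game Riccati recursion (Başar and Bernhard, 1995). It starts at $P_0=0$ and, as long as $P_j\prec\Gamma I$, continues by

$$\|x\|^2_{P_{j+1}}=\min_u\max_w\big[\ell(x,u)-\Gamma\|w\|^2+\|Ax+Bu+w\|^2_{P_j}\big].$$

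The matrices $P_j$ are nondecreasing. Suppose that the recursion never stops. Then $P_j\to P$, and the minimizing gains satisfy $K_j^\top RK_j\preceq\Gamma I$, so they have a limit point $K$. In the limit,

$$\ell(x,Kx)+\|(A+BK)x+w\|_P^2\le\|x\|_P^2+\Gamma\|w\|^2\quad\text{for all }x,w.$$

Thus $K$ is stabilizing and $\gamma(\theta,K)^2\le\Gamma$, a contradiction. So the recursion stops at some $N$, and there is a unit vector $v$ with $\|v\|^2_{P_N}\ge\Gamma$.

Fix a controller and $s>0$. We build the disturbance in blocks, with local time $i=0,\dots,N$. Choose $w_0=\pm sv$ such that $\|x_1\|^2_{P_N}\ge\Gamma s^2$, which is possible by the parallelogram law. For $i\ge1$, let $w_i$ be the maximizer above for $P_{N-i}$ and the actual $(x_i,u_i)$. It is linear in $(x_i,u_i)$, so $\|w_i\|^2\le C\ell_i$, and $w_N=0$. Telescoping gives $\sum_{i=1}^N(\ell_i-\Gamma\|w_i\|^2)\ge\Gamma s^2$. Hence there is a first $i\le N$ with

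$$\sum_{j\le i}\ell_j-c\sum_{j<i}\|w_j\|^2\ge(\Gamma-c)s^2 .$$

At that time, use $w_i=0$ instead and end the block.

At all earlier times of the block, $\ell_i\le(\Gamma-c)s^2+c\sum_{j<i}\|w_j\|^2$. By induction, all disturbances used have norm at most $C's$, where $C'$ does not depend on the controller or the state. Choose $s\le W/C'$. Every block then adds at least $(\Gamma-c)s^2$ to $\sum_k(\ell_k-c\|w_k\|^2)$, which contradicts (3). ∎

### A.7. Proof of Lemma 2

We may assume $X_\pi\ge W$ and, by shift invariance, $s=0$. Let $\bar a\ge1$ bound $\|[A(\theta)\ B(\theta)]\|$ on $\Theta$. Define $X_r=4X_\pi$ and $\rho_r^{-1}=1+W/(2\bar aX_\pi)\le2$.

For $\|x_0\|>X_r$, put $\lambda_k=\rho_r^k\|x_0\|/W$ and apply

$$\tilde x_k=x_k/\lambda_k,\qquad\tilde u_k=\pi_k(\tilde x_0,\dots,\tilde x_k),\qquad u_k=\lambda_k\tilde u_k .$$

Then $\|\tilde x_0\|=W$, and $(\tilde x,\tilde u)$ satisfies (2) with the disturbance

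$$\tilde w_k=(\rho_r^{-1}-1)\big(A(\theta_k)\tilde x_k+B(\theta_k)\tilde u_k\big)+w_k/\lambda_{k+1}.$$

Suppose that $\|\tilde w_j\|\le W$ for all $j<k$. By causality, $\|(\tilde x_k,\tilde u_k)\|\le X_\pi$. If $\|x_k\|>X_r$, then $\lambda_k>4$ and $\lambda_{k+1}>2$, so $\|\tilde w_k\|\le W/2+W/2$. Induction proves the claim with $C_r=X_\pi/W$. ∎

### A.8. Proof of Theorem 2

The signal bound in ii) implies i). Assume i), and let $\zeta\in(0,1)$ be an accuracy to be fixed at the end. In this proof, $C$ denotes constants that depend on the problem data and on Lemma 2, but not on $\zeta,H,\Lambda,\delta,M,\eta$. The letter $K$ denotes a single matrix.

**Step 1: what a test certifies.** The stabilizable parameters form an open set, so applying the Lipschitz property to small closed balls shows that $K_{\rm LQR}$ is continuous on $\Theta$. Let $\mathcal G$ be the set of pairs $(\theta,K)$ with $\theta\in\Theta$, $K$ stabilizing, and

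$$\gamma(\theta,K)\le\max_{\theta'\in\Theta}\gamma(\theta',K_{\rm LQR}(\theta')).$$

This set is bounded, because $K^\top RK\preceq\gamma(\theta,K)^2I$. It is closed, because finite-horizon gain inequalities pass to limits, and a finite gain with $Q\succ0$ implies Schur stability. Thus $\mathcal G$ is compact, and each $\gamma_*(\theta)$ is attained in it.

For $\hat\theta\in\Theta$ and $(\theta,K)\in\mathcal G$, write $A=A(\theta)$, $B=B(\theta)$ and $E_K=A-\hat A+(B-\hat B)K$. Let $\xi_0=0$ and $\xi_{j+1}=(\hat A+\hat B\hat K)\xi_j+\hat Bv_j$. Define the continuous functions

$$\omega=\max_{j<m(n+1)}\|E_{\hat K}\xi_j+(B-\hat B)v_j\|,\qquad\chi=\|B-\hat B\|+\sum_{j\ge0}\|E_K(A+BK)^jB\|$$

on the compact set $\Theta\times\mathcal G$.

Suppose that $\omega=0$. The first $n+1$ indices give $(B-\hat B)v_0=0$ and $E_{\hat K}(\hat A+\hat B\hat K)^j\hat Bv_0=0$ for $j<n$. By the Cayley–Hamilton theorem, the latter holds for all $j$. So the first pulse contributes nothing at later indices, and the argument repeats for each further pulse. It follows that $B=\hat B$ and that $A=\hat A$ on the reachable subspace $\mathcal R$ of $(\hat A,\hat B)$.

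Consequently, $A+BK$ and $\hat A+\hat BK$ leave $\mathcal R$ invariant and agree on it. This gives $\chi=0$. On $\mathbb R^n/\mathcal R$, the matrix $\hat A+\hat BK$ acts as $\hat A$, which is Schur stable there by stabilizability. Hence $\hat A+\hat BK$ is Schur stable.

By compactness, there are $\omega_0>0$ and $\tau\in(0,1)$ such that $\|(\hat A+\hat BK)^j\|\le C\tau^j$ whenever $\omega\le\omega_0$. We take $C$ and $\tau$ large enough that the same bound holds for the closed-loop matrices of all pairs in $\mathcal G$. Also by compactness, there is an $\omega_1\in(0,\omega_0]$, depending on $\zeta$, such that $\omega\le\omega_1$ implies $\chi\le\zeta$.

**Step 2: tuning and boundedness.** If $\omega\le\omega_0$, the matrices

$$F_j^*=(K-\hat K)(\hat A+\hat BK)^{j-1},\qquad j\ge1,$$

satisfy $\|F^*_j\|_F\le C_F\tau^j$ with a uniform $C_F$. Choose $H$ with $\tau^H\le\zeta$, and let

$$\mathcal F=\{(F_1,\dots,F_H):\|F_j\|_F\le C_F\tau^j\text{ for all }j\}.$$

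During an episode, $x_{k+1}=\hat Ax_k+\hat Bu_k+r_k$, and $\|r_k\|\le2W$ until an alarm. In regulation, the part of the state forced by such residuals is bounded by a constant $C_1$ independent of the tuning. Put $X_1=\max\{X_r,C_1+1\}$.

If an episode starts with $\|x\|\le X_1$ and $\Lambda\ge1$, then $\|(x_k,u_k)\|\le C\Lambda$ throughout it. By (2), the state right after an alarm is also at most $C\Lambda$. A completed regulation phase lasts at least $M/(4W^2)$ steps, so it ends with $\|x\|\le C_1+C\Lambda\tau^{M/(4W^2)}$.

Suppose that the test of such an episode raises no alarm, and that $\|\theta_k-\theta\|\le\delta$ during it. At its $j$-th step, $\|x_k-\Lambda\xi_j\|\le C$ and

$$\|E_{\hat K}x_k+\Lambda(B-\hat B)v_j\|=\|r_k-w_k-D_k(\theta_k-\theta)\|\le3W+C\delta\Lambda .$$

Hence $\omega\le C(1/\Lambda+\delta)$.

We now fix the remaining parameters in order.

- Take $\Lambda\ge1$ large and then $\delta\le\zeta$ small, so that this bound on $\omega$ is at most $\omega_1$ and $2\delta\|D_k\|\le W$ during episodes.
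- Take $M\ge\max\{4W^2,\Lambda^2/\zeta^2\}$ so large that completed episodes end with $\|x\|\le X_1$.
- Put $\eta=\zeta/(HM)$.

By induction, every episode starts with $\|x\|\le X_1$. Together with Lemma 2, this proves the signal bound in ii).

The initial recovery costs at most $C\|x_0\|^2$, and every later one at most $C\Lambda^2$. Every episode, completed or not, costs at most $C(\Lambda^2+M)\le CM$, since the residuals that drive its regulation phase have energy below $M$.

**Step 3: one completed episode.** Suppose that $\|\theta_k-\theta\|\le\delta$ during a completed episode, and choose $(\theta,K)\in\mathcal G$ attaining $\gamma_*(\theta)$. By Step 2, $\omega\le\omega_1$. Thus $\chi\le\zeta$ and $F^*=(F_1^*,\dots,F_H^*)\in\mathcal F$.

Let $\|\cdot\|_I$ be the $\ell^2$-norm over the regulation phase $I$, which starts at time $t$. We have

$$M\le\|r\|_I^2\le2M,\qquad\|x_t\|\le C\zeta\sqrt M,\qquad\|(x,u)\|_I\le C\sqrt M .$$

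Define the known-parameter response by $y_t=0$ and $y_{k+1}=(A+BK)y_k+w_k$. Its residual with respect to the model is $r_k^y=w_k+E_Ky_k$. With $z=x-y$,

$$\begin{aligned}z_{k+1}&=(A+BK)z_k+B(u_k-Kx_k)+D_k(\theta_k-\theta),\\ r_k-r^y_k&=E_Kz_k+(B-\hat B)(u_k-Kx_k)+D_k(\theta_k-\theta).\end{aligned}$$

In this system, the gain from $u-Kx$ to $r-r^y$ is at most $\chi$. Therefore

$$\|r-r^y\|_I\le\chi\|u-Kx\|_I+C\|x_t\|+C\delta\|(x,u)\|_I\le C\zeta\sqrt M.\tag{13}$$

Since $\|r\|_I\ge\sqrt M$ and $\|r^y\|_I\le C\|w\|_I$, it follows for small $\zeta$ that

$$M\le C\|w\|_I^2.\tag{14}$$

Next, $y_{k+1}=\hat Ay_k+\hat BKy_k+r_k^y$. Reading $r^y_i$ as zero for $i<t$, this gives $Ky_k=\hat Ky_k+\sum_{j\ge1}F_j^*r^y_{k-j}$. Thus $(y,Ky)$ is the response of the model to $r^y$ under the untruncated filter. By (13), replacing $r^y$ by $r$ and truncating the filter changes this response by at most $C(\zeta+\tau^H)\sqrt M$ in $\|\cdot\|_I$. Hence $\sqrt{J(F^*)}\le\gamma_*(\theta)\|w\|_I+C\zeta\sqrt M$, and (14) yields

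$$J(F^*)\le\big(\gamma_*(\theta)^2+C\zeta\big)\|w\|_I^2.\tag{15}$$

Let $F$ be the filter in use and $F^+$ its update. The actual regulation trajectory differs from the one defining $J(F)$ only by the free response from $x_t$. Moreover, $J(F)\le CM$, and the test costs at most $C\Lambda^2$. The episode therefore costs at most $J(F)+C\zeta M$.

For the recorded residuals, $J$ is the squared norm of an affine function of the filter. The linear part of that function has norm at most $C\sqrt{HM}$. So $J$ is convex and $\|\nabla J(F)\|_F\le C\sqrt H\,M$. Convexity and nonexpansiveness of the projection give the inequality of Zinkevich (2003):

$$J(F)-J(F^*)\le\frac{\|F-F^*\|_F^2-\|F^+-F^*\|_F^2}{2\eta}+\frac\eta2\|\nabla J(F)\|_F^2 .$$

The last term is at most $C\zeta M$. By (14) and (15), the cost of the episode is at most

$$\big(\gamma_*(\theta)^2+C\zeta\big)\|w\|_I^2+\frac{\|F-F^*\|_F^2-\|F^+-F^*\|_F^2}{2\eta}.\tag{16}$$

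**Step 4: summation.** Split $\{0,\dots,T\}$ into $N_\delta(T)+1$ intervals as in the definition of $N_\delta$. On each interval, let $\theta$ be a value of $\theta_k$ with the smallest $\gamma_*(\theta_k)$. Some point of the net is within $\delta$ of $\theta$. With that model, $\|r_k\|\le W+2\delta\|D_k\|\le2W$, so it raises no alarm in the interval. If the net has $N_0$ points, each interval thus contains fewer than $N_0$ alarms.

Cut the intervals again after each alarm. This gives at most $N_0(N_\delta(T)+1)$ pieces, on each of which $\hat\theta$, $\theta$ and $F^*$ are fixed. A piece consists of consecutive completed episodes, parts of at most two other episodes, and at most one recovery or part of one.

Over the completed episodes, the last term of (16) telescopes to at most $C/\eta$. By Step 2, the rest of the piece costs at most $CM$, apart from the initial recovery. Since $\gamma_*(\theta)\le\gamma_*(\theta_k)$ on the piece,

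$$\sum_{k=0}^T\ell_k\le\sum_{k=0}^T\big(\gamma_*(\theta_k)^2+C\zeta\big)\|w_k\|^2+C\|x_0\|^2+CN_0\big(M+\eta^{-1}\big)\big(N_\delta(T)+1\big).$$

Choosing $\zeta$ small enough for (14) and for $C\zeta\le\varepsilon$ proves (9). ∎

### A.9. Proof of Proposition 4

For (10), the Riccati solution is $P(\theta)=(\theta^2+\sqrt{\theta^4+4})/2\ge\theta^2$. Hence $|K_{\rm LQR}(\theta)|=|\theta|P/(1+P)\ge|\theta|-1/2$.

a) Let $y_k=\mu x_k^2$. Then $\hat\theta_1=4$ and $y_1=\mu w_0^2$. For $k\ge1$,

$$y_{k+1}=K_{\rm LQR}(\hat\theta_k)^2y_k,\qquad\hat\theta_{k+1}=\Pi_\Theta[(1-y_k)\hat\theta_k].$$

Suppose that $y_1,\dots,y_j\le1/4$. We claim that $\hat\theta_i\ge7/2$, and hence $y_{i+1}\ge9y_i$, for all $i\le j$. Indeed, if this holds before $i$, then $\sum_{l<i}y_l\le y_i/8\le1/32$, so $\hat\theta_i\ge4(1-1/32)$.

The quantity $\max_{i\le j}y_i$ is continuous in $y_1$ and vanishes at $y_1=0$, so some $y_1\in(0,1/4]$ makes it equal to $1/4$. For this choice, $y_j=1/4$ and $y_1\le9^{1-j}/4$. Moreover, $y_{j+1}\ge9/4$ and $\hat\theta_{j+1}\ge2$. The region $\{|\hat\theta|\ge2,\ y\ge2\}$ is invariant, and in it $y$ grows by a factor of at least $9/4$ per step. Since $j$ is arbitrary, $w_0$ can be arbitrarily small.

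b) Take $w=0$ and $x_0\ne0$. At each step, one of $\theta_k=\pm4$ gives $|x_{k+1}|\ge4|x_k|$.

c) Let $\vartheta=4-\delta$ and $t_k=|\vartheta x_k+u_k|$. Choose $\theta_k=\vartheta\pm\delta$ and $w_k=\pm W$ such that $|x_{k+1}|=t_k+\delta|x_k|+W$. By (3), $|x_T|=O(\sqrt T)$. The averages $\bar x,\bar u,\bar t$ of $|x_k|,|u_k|,t_k$ over $k<T$ therefore satisfy

$$(1-\delta)\bar x=\bar t+W+o(1),\qquad\bar u\ge\vartheta\bar x-\bar t\ge\frac{\vartheta W}{1-\delta}-o(1).$$

By Jensen's inequality, the average cost is at least $\bar x^2+\bar u^2$. Hence

$$c\ge\frac{1+\vartheta^2}{(1-\delta)^2}\ge(17-8\delta)(1+2\delta)\ge17(1+\delta).$$

d) Suppose that $c<256$. Take any admissible pair $(\theta,w)$ for which $\theta_k$ is eventually equal to some $\vartheta\in\{\pm4\}$ and $w_k$ is eventually zero. By (3), its total cost is finite, so $x_k\to0$. Let $L=\lceil8/\nu_0\rceil$. For large $t$ and $\vartheta'\in\{\pm4\}$, modify the pair as follows.

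Move the parameter from $\vartheta$ to $\vartheta'$ during the times $t-L,\dots,t$, and hold it there. At those times, set $w_k=(\vartheta-\theta_k)x_k$, so that the observed states do not change. Then add $\pm W/2$ to $w_t$ such that $|x_{t+1}|\ge W/2$. For large $t$, the new pair is admissible.

Neither $x_{t+1}$ nor $u_{t+1}$ depends on $\vartheta'$. So one choice of $\vartheta'$ gives $|x_{t+2}|\ge2W$, and the cost from then on is at least $P(4)\cdot4W^2\ge64W^2$. As $t\to\infty$, the added disturbance energy tends to $W^2/4$, and the discarded tail of the old cost tends to zero. For large $t$, the modification thus raises $\sum_{k\ge0}(\ell_k-cw_k^2)$ by at least $(256-c)W^2/8$.

The new pair has the same form as the old one. Repeating the modification contradicts (3). ∎
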